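# Faster than Fast: Weak Supervision and the Rigidity of Decision Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of Robinson, Jegelka and Sra for learning from $n$ strong and $m$ weak labels stop improving at the fast rate $1/n$. We determine when this barrier can be crossed for multiclass linear classifiers whose weak label is a fixed grouping of the classes. The answer is an integer $\kappa$, the number of independent ways to deform the classifier without moving any boundary between groups. When $m\gg n$, the best coefficient of $1/n$ in the risk lies between $\kappa/18$ and $\kappa$. When $\kappa=0$, a polynomial-time algorithm has risk $O(1/m+e^{-cn})$. This case is common: a random one-bit grouping of $k$ classes typically achieves it once the dimension modestly exceeds $\log_2 k$. For log-concave inputs we also prove a dimension-free inequality that bounds strong error by weak error.

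## 1 Introduction

Annotators can often name the broad category of an example far more cheaply than its exact class. Robinson, Jegelka and Sra [1] studied how such weak labels accelerate learning. If the weak task is learned at rate $m^{-\alpha}$ and $m=n^\beta$, their feature transfer algorithm has excess risk $\widetilde O(n^{-\gamma})$ with $\gamma=\min\{1,\alpha\beta\}$, for categorical weak labels.

The ceiling $\gamma=1$ looks unavoidable for coarse labels. If the digits 2 and 7 always receive the same weak label, it seems that only strong labels can locate the boundary between them. Yet one experiment in [1] goes through the ceiling: on MNIST, with weak label $Y \bmod 5$ and quadratically many weak examples, the measured exponent is $1.52$. This suggests a question.

> *When can coarse labels locate the boundaries that they never display, and so give rates faster than $1/n$?*

We answer it for linear classifiers. Suppose class $i$ has score $\theta_i$. A boundary between classes $i,j$ in different groups reveals $\theta_i-\theta_j$ up to an unknown factor. Around a cycle of such boundaries the differences sum to zero, which can force the factors to agree. The differences within a group are then determined too. Whether this happens is a question of *parallel rigidity*, and we show that it governs the learning curve.

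Our contributions are as follows.

- We introduce the flex number $\kappa$ as a measure of what the weak task leaves undetermined. It does not depend on the input density.
- We give a polynomial-time algorithm with risk $(\kappa+o(1))/n+O(1/m)$, and prove that no learner improves the coefficient $\kappa$ by more than a factor of 18, with any number of weak labels.
- We obtain a dichotomy. For $m=n^\beta$ with $\beta>1$, the optimal exponent is $\beta$ if $\kappa=0$, and $1$ otherwise.
- For log-concave inputs we prove a linear relation between weak and strong errors, with a constant that does not depend on dimension. Feature transfer then attains $\gamma=\alpha\beta$, with no ceiling.

### 1.1 Examples of Coarse Supervision

Take ten classes in dimension $d\ge9$. Without weak labels, $\kappa=9d+8$.

**Residues.** For $W=Y\bmod5$, and even for $W=Y\bmod2$, we have $\kappa=0$. Thus $O(\log m)$ strong labels suffice for risk $O(1/m)$, the rate one would get from $m$ strong labels.

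**One against the rest.** For $W=\mathbf 1\{Y=1\}$ we have $\kappa=8$. The leading term of the risk no longer depends on dimension, but the rate remains $1/n$.

**Many classes.** For any classifier in general position with $1000$ classes in dimension $25$, a random split into two groups has $\kappa=0$ with probability above $0.999$.

## 2 Learning with Coarse Labels

Let $d\ge2$ and $k\ge3$. A parameter $\theta=(\theta_1,\dots,\theta_k)$ is a tuple of affine functions on $\mathbb R^d$, identified with a vector in $\mathbb R^{k(d+1)}$ with Euclidean norm $|\cdot|$. Write $\theta_{ij}=\theta_i-\theta_j$ and $h_\theta(x)=\arg\max_i\theta_i(x)$, with ties going to the smallest index.

The strong label is $Y=h_{\theta^*}(X)$. The weak label is $W=\pi(Y)$ for a known map $\pi:[k]\to\mathcal W$, whose fibers we call *groups*. We observe $n$ copies of $(X,Y)$ and $m\ge1$ copies of $(X,W)$, all independent. The excess risk of $h$ is $\operatorname{err}(h)=\mathbb P(h(X)\ne Y)$.

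Except in Section 3.3, we assume that $X$ has a continuous, positive density $\varphi(x)=O(|x|^{-d-1})$, and that $\theta^*$ is in general position. Every finite mixture of nondegenerate Gaussians has such a density.

**Definition 1 (General position).** A parameter $\theta$ is in general position if every class is the unique maximizer somewhere, any $d+1$ or fewer of the gradients $\nabla\theta_i$ are affinely independent, and any $d+2$ or fewer of the vectors $\theta_i\in\mathbb R^{d+1}$ are affinely independent.

The last two requirements exclude only a null set.

### 2.1 Label deduction algorithm

For a set $\mathcal S$ of strongly labeled points, define the cone

$$V(\mathcal S)=\Big\{\theta:\ \sum_i\theta_i=0,\quad \theta_y(x)\ge\theta_l(x)\ \text{ for all }(x,y)\in\mathcal S,\ l\in[k]\Big\}.$$

The algorithm upgrades a weak label to a strong one whenever a small pilot sample leaves only one possibility.

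> **Algorithm 1** (pilot size $1\le n_0\le n$)
>
> 1. Split the strong data into $\mathcal S_0$, of size $n_0$, and the remainder $\mathcal S_1$.
> 2. Set $V_0=\{\theta\in V(\mathcal S_0):\sum_{(x,y)\in\mathcal S_0}\theta_y(x)=1\}$.
> 3. For each weak example $(x,w)$, find all $y\in\pi^{-1}(w)$ with $V_0\cap V(\{(x,y)\})\neq\emptyset$. If there is exactly one, add $(x,y)$ to a set $\mathcal S_2$.
> 4. Return $\hat h=h_{\hat\theta}$, where $\hat\theta$ has minimum norm in $V_0\cap V(\mathcal S_1\cup\mathcal S_2)$.

Almost surely $V_0$ contains a parameter representing $h_{\theta^*}$, so every deduced label is correct. The algorithm solves at most $mk$ linear programs and one convex quadratic program. It uses no knowledge of $\varphi$ or $\kappa$.

## 3 Excess Risk Analysis

We first state the conclusion informally.

**Theorem 2 (Informal).** *With plentiful weak labels, learning costs as many strong labels as fitting $\kappa$ parameters. Rates faster than $1/n$ are possible exactly when $\kappa=0$.*

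All proofs not given here are in Appendix A.

### 3.1 Relating the two tasks through rigidity

Let $F_{ij}$ be the set where the maximizers of $\theta^*$ are exactly $i$ and $j$. Classes $i,j$ are *adjacent* if $F_{ij}\ne\emptyset$, and $E$ denotes the set of adjacent pairs. A pair is *visible* if $\pi(i)\ne\pi(j)$. Let $E_\pi$ be the set of visible adjacent pairs.

**Definition 3 (Flex number).** For $E'\subseteq E$, let

$$L(E')=\{u\in\mathbb R^{k(d+1)}:\ u_{ij}\in\mathbb R\,\theta^*_{ij}\ \text{ for all }ij\in E'\}.$$

The flex number is $\kappa=\kappa(\theta^*,\pi)=\dim L(E_\pi)-(d+2)$.

We subtract $d+2$ because $L(E')$ always contains the *trivial* elements $\lambda\theta^*+(a,\dots,a)$. These correspond to rescaling the scores and adding a common function. For constant $\pi$, the flex number is the full parameter count $D=(k-1)(d+1)-1$.

**Proposition 4 (Computing $\kappa$).**

1. *Suppose all pairs are adjacent, as they are when $d\ge k-1$, and $\pi$ is nonconstant. Then $\kappa=k-2$ if some group has $k-1$ classes, and $\kappa=0$ otherwise.*
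2. *Let $r=\min\{d,k-1\}\ge3$. Some $\pi:[k]\to\{0,1\}$ has $\kappa=0$. A uniformly random one has $\kappa=0$ with probability at least $1-k(r+1)2^{-r}$.*
3. *For almost every $\theta^*$,*
$$\kappa=D-\min_{\mathcal P}\sum_{P\in\mathcal P}\big((d+1)\operatorname{rk}(P)-1\big),$$
*where $\mathcal P$ ranges over partitions of $E_\pi$ and $\operatorname{rk}(P)$ is the number of edges in a spanning forest of $P$.*

Part 3 is the classical count for parallel redrawings [11, 12]. Our task is to connect it to risk, which takes three steps.

1. Deduced labels confine the parameter to within $O(1/m)$ of a $\kappa$-dimensional space.
2. In such a thin set, more than $\kappa$ strong examples rarely constrain the solution at once. This gives the upper bound.
3. Small movements within that space leave the law of $(X,W)$ unchanged. A volume comparison there gives the lower bound.

### 3.2 Matching Bounds for Coarse Supervision

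**Proposition 5 (Upper bound).** *There are $C,c>0$, depending only on $\theta^*,\pi,\varphi$, such that Algorithm 1 satisfies*

$$\mathbb E\operatorname{err}(\hat h)\le\frac{\kappa}{n-n_0+1}+\frac Cm+Ce^{-cn_0}.$$

The lower bound holds at almost every fixed target. It allows learners that are randomized, output arbitrary classifiers, and know $\varphi$.

**Proposition 6 (Lower bound).** *Let $\hat h_1,\hat h_2,\dots$ be measurable learners, where $\hat h_n$ uses $N_n\to\infty$ strong examples and any finite number of weak examples. For almost every $\theta^*$ in general position,*

$$\limsup_{n\to\infty}N_n\,\mathbb E\operatorname{err}(\hat h_n)\ge\kappa/18.$$

**Theorem 7 (Main result).** *Run Algorithm 1 with $n_0=\lceil\sqrt n\rceil$.*

1. *If $m/n\to\infty$, then $\limsup_n n\,\mathbb E\operatorname{err}(\hat h)\le\kappa$. For any learner, the same quantity is at least $\kappa/18$ for almost every $\theta^*$.*
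2. *If $m=\lceil n^\beta\rceil$ with $\beta>1$, the expected risk is $O(n^{-\gamma})$, where $\gamma=\beta$ if $\kappa=0$ and $\gamma=1$ if $\kappa>0$. No learner has expected risk $o(n^{-\gamma})$ on a set of targets of positive measure.*

*Proof.* Everything except optimality when $\kappa=0$ is immediate from Propositions 5 and 6. For that case, simulate the learner using $m+n$ strong examples. Then apply Proposition 6 with constant $\pi$, whose flex number is $D>0$. ∎

### 3.3 Dimension-Free Bounds for Feature Transfer

Proposition 5 does not quantify its constants, and Algorithm 1 consults strong labels first. We now address both points for the two-stage algorithm of [1]. In this subsection $k\ge4$, the law $\mu$ of $X$ has any log-concave density, and general position is replaced by a quantitative condition.

Let $R_{ij}=\{x:\theta^*_i(x)>\theta^*_j(x)>\theta^*_l(x)\text{ for all }l\ne i,j\}$.

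**Definition 8.** The classes are *$p$-interleaved*, for $p>0$, if $\mu(R_{ij}\cap\{\theta^*_l>\theta^*_{l'}\})\ge p$ for all distinct $i,j,l,l'$.

Under the assumptions of Section 2, this holds for some $p$ whenever $d\ge k-1$. Exchangeable scores without ties give $p=1/(2k(k-1))$. Standard Gaussian inputs with orthonormal weights and equal biases are an example.

**Theorem 9 (Weak error controls strong error).** *Suppose the classes are $p$-interleaved and every group has at most $k-2$ classes. For every parameter $\theta$ and every $\pi':[k]\to\mathcal W$, there is a permutation $\sigma$ of $[k]$ with*

$$\operatorname{err}(\sigma\circ h_\theta)\le p^{-C}\,\mathbb P\big(\pi'(h_\theta(X))\ne W\big),$$

*where $C$ is an absolute constant.*

The condition on groups cannot be dropped, by Proposition 4 and Lemma A.3.

This inequality takes the place of the relative Lipschitz assumption of [1]. For categorical weak labels, that assumption requires two feature maps with the same weak prediction at $x$ to have the same strong loss at $x$. It fails here, since two classifiers can select different classes in one group. Theorem 9 proves that a linear relation nevertheless holds on average.

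To run feature transfer, take the one-hot encodings of the $h_\theta$ as feature maps, so that a linear head is a map $\pi'$. Fit $\theta$ and $\pi'$ on weak data alone. Then label each cell of $h_\theta$ by plurality vote of the strong data, which is empirical risk minimization over maps $[k]\to[k]$.

**Corollary 10.** *In the setting of Theorem 9, let $q=\min_i\mathbb P(Y=i)$. Suppose the first stage has weak error at most $\mathrm{Rate}_m$ with probability $1-\delta$. Then feature transfer has strong error at most $p^{-C}\mathrm{Rate}_m$ with probability at least $1-\delta-ke^{-nq/2}$, for an absolute constant $C$.*

For balanced classes, $\lceil2k\log(k/\delta)\rceil$ strong labels therefore suffice in every dimension and at every accuracy. By the standard realizable VC bound, any fit consistent with the weak data has $\mathrm{Rate}_m=O((kd\log(km)+\log(1/\delta))/m)$. We do not claim that such a fit can be found efficiently.

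## 4 Related Work

**Partial and coarse labels.** General guarantees for learning from weak labels alone require the labeling mechanism to distinguish classes. Examples are small ambiguity [2], non-ambiguity [3], information-preserving random partitions [4], and separation [5]. A fixed grouping violates these conditions. Indeed, Zhang et al. [6] note that it makes the fine classes unidentifiable without further structure. Wang et al. [5] measure identifiability by the ratio of weak to strong risk. Theorem 9 bounds this ratio, up to relabeling, in a setting where their separation is zero.

**Combining label resolutions.** Our starting point is [1]. In linear regression with a $K$-dimensional response and a scalar coarse label, Xu et al. [8] count the directions that only fine labels inform. There, coarse labels remove at most a $1/K$ fraction of the leading risk, whereas in our model they can remove all of it. Yang et al. [7] recover the CIFAR-10 classes from five superclasses and explain this through clusters in the input. Our mechanism also works when the input is a single Gaussian.

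**Partial observability.** The idea that aggregated choices can identify a disaggregated model appears in the econometrics of random utilities [9, 10]. To our knowledge, the connection between rigidity and the optimal cost in strong labels is new.

**Techniques.** The space $L(E')$ is the space of parallel redrawings of rigidity theory [11]. Inferring labels from a version space goes back to active learning [15]. Counting support constraints is a standard route to generalization bounds [16]. Our lower bound develops Long's comparison between the number of labelings and the number of well-separated targets [17]. The use of zonoids to count cells comes from the theory of random hyperplane tessellations [18].

## 5 Discussion

For linear classifiers, the value of a coarse label depends on how its visible boundaries fit together. One well-chosen bit can remove the $1/n$ term, while another bit cannot do so at any sample size.

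Our results assume noiseless labels, a known number of classes, and affine scores. They show that exponents above one occur, but do not predict the value $1.52$ measured in [1] with a deep network. Extending the flex number to learned nonlinear features is a natural next step. Another is to treat targets outside general position, where cells can touch in lower-dimensional faces and intermediate exponents may appear.

## A Proofs for Section 3

### A.1 Rigidity

We use the standard duality between maxima of affine functions and regular triangulations [14]. In general position, the sets of classes that occur as the set of maximizers at a point are the simplices of a triangulation of $\operatorname{conv}\{\nabla\theta_i^*\}$. This triangulation has dimension $r=\min\{d,k-1\}\ge2$ and is unchanged by small perturbations of $\theta^*$. Its maximal simplices can be ordered so that each after the first shares $r$ vertices with an earlier one.

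**Lemma A.1.** *Let $u\in L(E')$ and write $u_e=\lambda_e\theta^*_e$ for $e\in E'$. Then $\lambda_e$ is constant on every cycle of length three or four in $E'$. Moreover, $L(E)$ contains only trivial elements.*

*Proof.* Around an oriented cycle, $\sum_e\lambda_e\theta^*_e=0$. The coefficient of each $\theta^*_i$ is the difference of two consecutive multipliers, and these coefficients sum to zero. Affine independence makes them all zero.

When $E'=E$, the multiplier is therefore constant on each maximal simplex. Each such simplex after the first shares an edge with an earlier one, so there is a single multiplier $\lambda$. Hence all components of $u-\lambda\theta^*$ are equal. ∎

**Proof of Proposition 4.** (1) If a group has $k-1$ classes, $E_\pi$ is a star. The component of $u$ at its center and the $k-1$ multipliers are free, so $\kappa=(d+1)+(k-1)-(d+2)=k-2$.

Otherwise every group has at least two classes outside it. Two visible edges $ij,i'j$ lie in a visible triangle if $\pi(i)\ne\pi(i')$, and in a visible four-cycle if $\pi(i)=\pi(i')$. Since $E_\pi$ connects all classes, all multipliers agree and $\kappa=0$.

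(2) Assign $r$ neighbors to each vertex. For a vertex of the first simplex, use the other vertices of that simplex. For any other vertex, use the other vertices of the simplex in which it first appears.

Suppose each vertex has two assigned neighbors of the opposite color, and let $u\in L(E_\pi)$. By the argument in (1), we can subtract a trivial element so that $u$ vanishes on the first simplex. Inductively, each new vertex $i$ has $u_i\in\mathbb R\theta^*_{ij}\cap\mathbb R\theta^*_{il}=\{0\}$. Thus $\kappa=0$.

Under a random coloring, each vertex fails the condition with probability $(r+1)2^{-r}$. For existence, give the first simplex at least two vertices of each color. Then color each new vertex opposite to a most frequent color among its assigned neighbors.

(3) Lovász's theorem [12, 13] states that, for finitely many nonzero subspaces $A_e$ and almost every vector $\theta$,

$$\dim\sum_e(A_e\cap\theta^\perp)=\min_{\mathcal P}\sum_{P\in\mathcal P}\Big(\dim\sum_{e\in P}A_e-1\Big).$$

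Let $A_{ij}$ consist of the tuples with some $a\in\mathbb R^{d+1}$ in position $i$, $-a$ in position $j$, and zeros elsewhere. Then $L(E_\pi)^\perp=\sum_{e\in E_\pi}(A_e\cap\theta^{*\perp})$ and $\dim\sum_{e\in P}A_e=(d+1)\operatorname{rk}(P)$. There are finitely many possible graphs $E_\pi$, so the formula holds almost everywhere. ∎

For the next two subsections, normalize so that $\sum_i\theta_i^*=0$ and $|\theta^*|=1$. Put

$$U=\Big\{u:\sum_iu_i=0,\ u\perp\theta^*\Big\},\qquad U_0=U\cap L(E_\pi).$$

Then $\dim U_0=\kappa$ and $U\cap L(E)=\{0\}$. Constants may depend on $\theta^*,\pi,\varphi$.

### A.2 The upper bound

Let $Q(\mathcal S)=\{u\in U:\theta^*+u\in V(\mathcal S)\}$. For correctly labeled $\mathcal S$, this is a closed convex set containing $0$.

**Lemma A.2.** *Let $E'\subseteq E$, and for each $e\in E'$ fix an open set $O_e$ meeting $F_e$. Among $N$ independent strong examples, let $\mathcal S$ be those in $\bigcup_eO_e$. Then*

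$$\xi=\max\{\operatorname{dist}(u,U\cap L(E')):u\in Q(\mathcal S),\ |u|\le1\}$$

*satisfies $\mathbb P(\xi>s)\le Ce^{-cNs}$ for all $s>0$, with constants depending also on the $O_e$.*

*Proof.* For $e=ij$, choose a $(d-1)$-simplex in $F_e\cap O_e$. Around its $d$ vertices take small closed $(d-1)$-balls in $F_e\cap O_e$. Make them small enough that, whenever one point is chosen from each, the convex hull contains a fixed $(d-1)$-ball $\Delta_e$.

On both sides of each ball erect a cylinder of height $s$. For $s\le s_0$, these cylinders lie in $O_e$, have mass at least $cs$, and carry label $i$ on one side and $j$ on the other. Except with probability $Ce^{-cNs}$, each contains a sample.

Let $u\in Q(\mathcal S)$ with $|u|\le1$. A sample $x$ with label $i$ and base point $z$ gives

$$0\le(\theta^*+u)_e(x)\le u_e(z)+Cs.$$

Taking convex combinations yields $u_e\ge-Cs$ on $\Delta_e$. The other side yields $u_e\le Cs$ there.

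The seminorm $\sum_e\max_{\Delta_e}|u_e|$ on $U$ has kernel $U\cap L(E')$, so it is equivalent to distance from that subspace. Hence $\xi\le Cs$. Since $\xi\le1$ always, the restriction $s\le s_0$ affects only the constants. ∎

**Proof of Proposition 5.** *The pilot.* Choose a small $\rho<1$ and open sets $O_e$ meeting $F_e$, for $e\in E_\pi$, so that the following hold whenever $|u|\le\rho$:

- On $O_e$, both scores of $e$ exceed all other scores of $\theta^*+u$.
- The gradients of the differences $(\theta^*+u)_{ij}$ are bounded away from zero.

Let $\mathcal E$ be the event $Q(\mathcal S_0)\subseteq\{|u|\le\rho\}$. Lemma A.2 with $E'=E$, together with convexity, gives $\mathbb P(\mathcal E^c)\le Ce^{-cn_0}$.

On $\mathcal E$, every $\theta\in V_0$ is a positive multiple of $\theta^*+u$ for some $u\in Q(\mathcal S_0)$. To see this, write $\theta=a\theta^*+v$ with $v\in U$, and suppose $a\le0$. Then $v\in V(\mathcal S_0)$, so $Q(\mathcal S_0)$ contains the ray through $v$, forcing $v=0$. But no nonpositive multiple of $\theta^*$ satisfies the normalization defining $V_0$.

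Consequently, on $\mathcal E$, only the two classes of $e$ are possible on $O_e$. They have different weak labels, so every weak example in $O_e$ enters $\mathcal S_2$.

*Leaving one out.* Add an independent test example to $\mathcal S_1$, giving $N=n-n_0+1$ exchangeable examples. Let $\bar\theta$ solve Step 4 with all $N$ of them. Call an example *essential* if its removal changes the solution, and let $T$ count the essential examples.

On $\mathcal E$, the scores of $\hat\theta$ almost surely have no tie at the test point. An error there therefore makes the test example essential, and

$$\mathbb E[\operatorname{err}(\hat h)\mathbf 1_{\mathcal E}]\le\mathbb E[T\mathbf 1_{\mathcal E}]/N.$$

By the KKT conditions and Carathéodory's theorem, $\bar\theta$ is determined by at most $k(d+1)$ of the inequality constraints. Thus $T\le k(d+1)$. Also, an essential example must have an active constraint, so two scores of $\bar\theta$ tie at it. It suffices to show

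$$\mathbb P(\mathcal E,\ T>\kappa)\le CN/m.\tag{1}$$

*Simultaneous ties.* We may assume $m\ge N>\kappa$. Fix $\kappa+1$ of the $N$ examples and condition on all other data. Define two variables using Lemma A.2.

- Let $\xi_w$ use $E'=E_\pi$ and the weak examples in $\bigcup_eO_e$, with their true strong labels.
- Let $\xi_s$ use $E'=E$ and all the other $N-\kappa-1$ examples.

Their $j$th moments are $O(m^{-j})$ and $O(N^{-j})$ respectively. Put $s=\xi_w+1/m$.

On $\mathcal E$, $\bar\theta$ is a positive multiple of $\theta^*+u$, where $|u|\le\min\{\rho,\xi_s\}$ and $\operatorname{dist}(u,U_0)\le s$. All such $u$ are covered by $C(1+\xi_s/s)^\kappa$ balls of radius $2s$ with centers of norm at most $\rho$. This cover does not depend on the fixed $\kappa+1$ examples.

If two scores tie at $x$ for some $u$ in the ball centered at $v$, then $|(\theta^*+v)_{ij}(x)|\le Cs(1+|x|)$ for some $i\ne j$. By Lemma B.1 this has probability at most $Cs$. The probability that $\mathcal E$ holds and all the fixed examples are essential is therefore at most

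$$C\,\mathbb E\big[(1+\xi_s/s)^\kappa s^{\kappa+1}\big]=C\,\mathbb E\big[s(s+\xi_s)^\kappa\big]\le\frac{C}{mN^\kappa}.$$

A union bound over the $\binom N{\kappa+1}$ choices proves (1). ∎

### A.3 The lower bound

**Lemma A.3.** *For all sufficiently small $u\in U_0$, the parameter $\theta^*+u$ has the same space $L(E_\pi)$ as $\theta^*$, and $\pi\circ h_{\theta^*+u}=\pi\circ h_{\theta^*}$ almost everywhere.*

*Proof.* The triangulation is unchanged, and each $\theta^*_e$ with $e\in E_\pi$ is multiplied by a positive number. This proves the first claim and shows that the hyperplanes $\{\theta^*_e=0\}$, $e\in E_\pi$, do not move.

Take a chamber of their arrangement, and remove the points where three scores of $\theta^*+u$ tie. These form a set of codimension two, so what remains is connected. On it, $\pi\circ h_{\theta^*+u}$ is locally constant, because any two joint maximizers lie in the same group. It is therefore constant.

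Finally, fix in each chamber a point where $\theta^*$ has a unique maximizer. For small $u$, the labels at these finitely many points do not change. ∎

**Proof of Proposition 6.** Assume $\kappa\ge1$ and write $N=N_n$. Fix $\theta\in\theta^*+U_0$ close to $\theta^*$, and let $B_\rho$ be the open ball of radius $\rho$ about $0$ in $U_0$. For small $\rho$, the targets $\theta+u$ with $u\in B_\rho$ all give the same law of weak data. We treat that data as part of the learner's internal randomness.

In this proof $F_e$ refers to $\theta$. Let $\nu_e$ be surface measure on $F_e$ weighted by $\varphi/|\nabla\theta_e|$, and define

$$\|u\|_\theta=\sum_{e\in E}\int|u_e(z)|\,d\nu_e(z).$$

This is finite by the tail assumption, and is a norm on $U_0$ by Lemma A.1. Let $K$ be its unit ball and $K^\circ$ the polar body. We use coordinates $x=z+tb_e$, where $\theta_e(z)=0$ and $b_e=\nabla\theta_e/|\nabla\theta_e|^2$. Fix a small $\eta>0$.

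*Step 1: separation.* We claim that, for small $\rho$ and all $u,v\in B_\rho$,

$$\mathbb P(h_{\theta+u}(X)\ne h_{\theta+v}(X))\ge(1-\eta)\|u-v\|_\theta.\tag{2}$$

Choose compact subsets of the $F_e$ that capture a $1-\eta/2$ fraction of the norm, uniformly on $U_0$. Take disjoint thin cylinders over them on which only the two classes of $e$ can win.

On the line through $z$, the label of $h_{\theta+u}$ changes at

$$t(u)=-\frac{u_e(z)}{1+\langle\nabla u_e,b_e\rangle}.$$

Uniformly in $z$, we have $|t(u)-t(v)|=|(u-v)_e(z)|+O(\rho|u-v|)$. Between these two points the density is $(1+o(1))\varphi(z)$ as $\rho\to0$. Integrating proves (2).

*Step 2: counting labelings.* Call $(x,e)$ *active* if both classes of $e$ maximize $\theta+u$ at $x$ for some $u\in B_\rho$. Each active pair $(X_j,e)$ in the strong sample defines the set $\{u\in U_0:(\theta+u)_e(X_j)=0\}$, almost surely a hyperplane. These hyperplanes cut $B_\rho$ into $Z_N$ chambers, on each of which the sample's labels are constant.

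By the usual deletion–restriction induction, $Z_N$ is at most the number of subsets of the hyperplanes that have independent normals and a common point in $B_\rho$. Subsets involving fewer than $\kappa$ sample points contribute $O(N^{\kappa-1})$. Hence

$$\mathbb EZ_N\le O(N^{\kappa-1})+\frac{N^\kappa}{\kappa!}\sum_{e_1,\dots,e_\kappa}P_\rho(e_1,\dots,e_\kappa),$$

where $P_\rho$ is the probability that $(X_1,e_1),\dots,(X_\kappa,e_\kappa)$ are active and their hyperplanes meet in $B_\rho$.

Substitute $x_j=z_j+\rho t_jb_{e_j}$. The hyperplanes meet in $B_\rho$ exactly when there is $w\in B_1$ with $t_j=-w_{e_j}(x_j)$ for all $j$. For small $\rho$ this implies $|t_j|\le C(1+|z_j|)$. The integrand of $\rho^{-\kappa}P_\rho$ is therefore dominated by the integrable function

$$C\prod_j(1+|z_j|)^{-d-1}\mathbf 1\{|t_j|\le C(1+|z_j|)\}.$$

As $\rho\to0$, activity forces $z_j\in F_{e_j}$ up to a null set. The meeting condition forces $t\in J_z\overline{B_1}$, where $J_zw=(w_{e_j}(z_j))_{j\le\kappa}$. The reverse Fatou lemma gives

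$$\limsup_{\rho\to0}\frac{P_\rho(e_1,\dots,e_\kappa)}{\operatorname{vol}B_\rho}\le\int|\det J_z|\,d\nu_{e_1}\cdots d\nu_{e_\kappa}.$$

By the zonoid formula (G1) of Appendix B, for all small $\rho$,

$$\limsup_{n\to\infty}N^{-\kappa}\,\mathbb EZ_N\le(1+\eta)\,2^{-\kappa}\operatorname{vol}(K^\circ)\operatorname{vol}(B_\rho).\tag{3}$$

*Step 3: comparing volumes.* Given the inputs and its randomness, the learner returns one classifier per chamber. By (2), the $u\in B_\rho$ for which a given classifier has error at most $s/N$ form a set of $\|\cdot\|_\theta$-diameter at most $2s/((1-\eta)N)$. By (G2), this set has volume at most $(s/((1-\eta)N))^\kappa\operatorname{vol}K$.

Draw $u$ uniformly from $B_\rho$. For $s\le\kappa/9$ and small enough $\eta$, (3) and (G3) give

$$\limsup_{n\to\infty}\mathbb P\big(N\operatorname{err}(\hat h_n)\le s\big)\le\frac{1+\eta}{(1-\eta)^\kappa}\Big(\frac{8.55\,s}{\kappa}\Big)^\kappa\le\frac{9s}\kappa.$$

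Integrating over $s\in[0,\kappa/9]$ yields

$$\liminf_{n\to\infty}\mathbb E\min\{N\operatorname{err}(\hat h_n),\kappa/9\}\ge\kappa/18.$$

*Step 4: fixed targets.* Let $\psi(\theta)=\limsup_n\mathbb E_\theta\min\{N\operatorname{err}(\hat h_n),\kappa/9\}$. By reverse Fatou, the average of $\psi$ over $\theta+B_\rho$ is at least $\kappa/18$ for all small $\rho$. Lebesgue differentiation gives $\psi\ge\kappa/18$ almost everywhere in $\theta^*+U_0$ near $\theta^*$. Scaling and common shifts preserve $\psi$, so the same holds almost everywhere in $L(E_\pi)$ near $\theta^*$.

Near any target, $L(E_\pi)$ coincides with the fiber through that target of the smooth map $\theta\mapsto(\theta_e/|\theta_e|)_{e\in E_\pi}$. It is also the kernel of the differential. Its dimension is determined by polynomial minors, so it is locally constant outside a null set. The constant rank theorem and Fubini's theorem now give the bound for almost every target. ∎

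### A.4 The transfer inequality

In this subsection and Lemma B.2, $\|\cdot\|$ is the $L^2(\mu)$ norm and $f_{ij}=\theta^*_{ij}/\|\theta^*_{ij}\|$. We write $A\lesssim B$ for $A\le p^{-C}B$ with $C$ absolute. Since $p\le1/(2k(k-1))$, this notation absorbs constants and powers of $k$.

**Proof of Theorem 9.** Let $\varepsilon>0$ be any upper bound on the weak error. It suffices to find $\sigma$ with strong error $\lesssim\varepsilon$. We may assume $\varepsilon\le p^{C_0}$ for a large absolute $C_0$, as otherwise this is trivial. We may also assume that the $\theta_a$ are distinct, by lowering duplicates that never win. Put

$$K_a=\{\theta_a>\theta_b\text{ for all }b\ne a\},\qquad\ell_{ab}=\theta_{ab}/\|\theta_{ab}\|.$$

By Lemma B.2(iv), there is $t$ with $\varepsilon\le t\lesssim\varepsilon$ such that the slabs $S_{ij}=R_{ij}\cap\{f_{ij}\le t\}$ satisfy

$$\mu(S_{ij}\cap\{\theta^*_l>\theta^*_{l'}\})\ge3k\varepsilon\qquad\text{whenever }l'\notin\{i,j,l\}.$$

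For a visible ordered pair $(i,j)$, let

$$H_{ij}=\{a:\pi'(a)=\pi(i),\ \mu(K_a\cap S_{ij})\ge2\varepsilon\}.$$

Discarding the weak errors and applying the pigeonhole principle, we find that whenever $l'\notin\{i,j,l\}$,

$$\mu(K_a\cap S_{ij}\cap\{\theta^*_l>\theta^*_{l'}\})\ge2\varepsilon\quad\text{for some }a\in H_{ij}.\tag{4}$$

*Step 1: if $a\in H_{ij}$, then $\|\ell_{ab}-f_{ij}\|\lesssim\varepsilon$ for some $b$.* Write $f=f_{ij}$. By (L2), choose $\tau\gtrsim1$ with $\mu(|f|\le\tau)\le p/4$. Set $M=2\sqrt{k/p}$ and

$$B=\{x\in R_{ji}:f\le-\tau,\ \ \ell_{ab}+f\ge-M\|\ell_{ab}+f\|\text{ for all }b\ne a\}.$$

Chebyshev's inequality gives $\mu(B)\ge p/2$. Call $b$ *reversed* if $\|\ell_{ab}+f\|\le\tau/M$. On $B$ we have $\ell_{ab}\ge-2M$ for every $b$, and $\ell_{ab}\ge0$ for reversed $b$.

Put $\lambda=t/\tau\le1/2$ and

$$A=\{x\in K_a\cap S_{ij}:\ell_{ab}>4M\lambda\text{ for every non-reversed }b\}.$$

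Every point of $(1-\lambda)A+\lambda B$ lies in $K_a$. By convexity its two highest true scores belong to $i$ and $j$, and it has $f\le(1-\lambda)t-\lambda\tau<0$. Its true class is thus $j$, so it is a weak error. By (L1), $\min\{\mu(A),\mu(B)\}\le\varepsilon$, and hence $\mu(A)\le\varepsilon$.

Some non-reversed $b$ therefore satisfies

$$\mu(|f|\le t,\ |\ell_{ab}|\le4M\lambda)\ge\varepsilon/k.$$

Lemma B.2(i) gives $\operatorname{dist}(\ell_{ab},\mathbb Rf)\lesssim\varepsilon$. Both functions have norm one, so $\ell_{ab}$ is within distance $\lesssim\varepsilon$ of $f$ or $-f$. The second case is excluded because $b$ is not reversed and $\varepsilon$ is small.

*Step 2: an exclusion rule.* Suppose $\ell_{ab}$ is as close to $f_{ij}$ as in Step 1, and $\{i',j'\}\ne\{i,j\}$. We claim

$$\mu(K_a\cap S_{i'j'}\cap\{\theta^*_j>\theta^*_i\})<2\varepsilon.\tag{5}$$

On this set $\ell_{ab}>0>f_{ij}$, so $|f_{ij}|\le|\ell_{ab}-f_{ij}|$. With $s=\varepsilon^{1/3}$, its measure is at most

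$$\mu(|f_{i'j'}|\le t,\ |f_{ij}|\le s)+\mu(|\ell_{ab}-f_{ij}|>s).$$

Lemma B.2(iii) gives $\operatorname{dist}(f_{ij},\mathbb Rf_{i'j'})\gtrsim1$. By Lemma B.2(i) and Chebyshev's inequality, the sum is $\lesssim\varepsilon s+\varepsilon^2/s^2=2\varepsilon^{4/3}$. This proves (5) when $C_0$ is large.

*Step 3: matching cells to classes.* If $(i,j)$ and $(i',j)$ are visible and $i\ne i'$, then $S_{i'j}\subseteq\{\theta^*_j>\theta^*_i\}$. Steps 1 and 2 give $H_{ij}\cap H_{i'j}=\emptyset$.

For each group $w$, choose a class $j_w$ outside it. The $k$ sets $H_{i,j_{\pi(i)}}$ are nonempty and pairwise disjoint subsets of $[k]$, so they are singletons. Relabel the cells so that $H_{i,j_{\pi(i)}}=\{i\}$.

It follows that $H_{ij}=\{i\}$ for every visible pair. Indeed, suppose $i'\in H_{ij}$ with $i'\ne i$, and put $j'=j_{\pi(i)}=j_{\pi(i')}$. By (4), $K_{i'}$ meets $S_{i'j'}\cap\{\theta^*_j>\theta^*_i\}$ in mass at least $2\varepsilon$. This contradicts (5).

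Next, the index $b$ that Step 1 supplies for $a=i$ must be $j$. Suppose not. Since two classes lie outside the group of $b$, we can choose $j'\ne j$ with $\pi(j')\ne\pi(b)$. By (4), $K_b$ meets $S_{bj'}\cap\{\theta^*_i>\theta^*_j\}$ in mass at least $2\varepsilon$. But $\ell_{bi}$ is close to $f_{ji}$, again contradicting (5).

Thus for every visible pair $e$ there is $\lambda_e>0$ with

$$\|\theta_e/\lambda_e-\theta^*_e\|\lesssim\varepsilon\|\theta^*_e\|.\tag{6}$$

*Step 4: pairs within a group.* Let $i,i'$ share a group, and take distinct $j,j'$ outside it. Let $\Lambda$ be the largest of $\lambda_{ij},\lambda_{i'j},\lambda_{i'j'},\lambda_{ij'}$. Let $\Gamma$ be the largest norm of a true score difference among these four classes.

The identity $\theta_{ij}-\theta_{i'j}+\theta_{i'j'}-\theta_{ij'}=0$ and (6) give

$$\|\lambda_{ij}\theta^*_{ij}-\lambda_{i'j}\theta^*_{i'j}+\lambda_{i'j'}\theta^*_{i'j'}-\lambda_{ij'}\theta^*_{ij'}\|\lesssim\varepsilon\Lambda\Gamma.$$

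By Lemma B.2(iii), consecutive multipliers differ by $\lesssim\varepsilon\Lambda$, and $\Gamma\lesssim\|\theta^*_{ii'}\|$. Since $\theta_{ii'}=\theta_{ij}-\theta_{i'j}$, inequality (6) also holds for $e=ii'$, with $\lambda_e=\Lambda$.

Lemma B.2(ii) now shows that, for every pair $e$, the signs of $\theta_e$ and $\theta^*_e$ differ with probability $\lesssim\varepsilon$. A union bound over pairs completes the proof. ∎

**Proof of Corollary 10.** Condition on a successful first stage, and let $\eta$ be the bound from Theorem 9. If $\eta>q/16$, the claim is trivial after enlarging $C$, because $q\ge p$.

Otherwise, in the cell matched to class $i$, label $i$ has mass $a\ge15q/16$ and all other labels together have mass $b\le q/16$. By Chernoff's method, label $i$ fails to have a strict majority there with probability at most

$$\big(1-(\sqrt a-\sqrt b)^2\big)^n\le e^{-nq/2}.$$

Outside these $k$ events, the votes recover $\sigma$. ∎

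## B Geometric and Probabilistic Tools

We use three facts from convex geometry [19]. Let $K\subset\mathbb R^\kappa$ be the unit ball of a norm.

- **(G1) Zonoid formula.** If the norm is $\int|\langle u,v\rangle|\,d\nu(v)$, then $\operatorname{vol}K^\circ=\frac{2^\kappa}{\kappa!}\int|\det(v_1,\dots,v_\kappa)|\,d\nu^{\otimes\kappa}$.
- **(G2) Isodiametric inequality.** A set of diameter at most $2s$ in the norm has volume at most $s^\kappa\operatorname{vol}K$.
- **(G3) Blaschke–Santaló inequality.** The product $\operatorname{vol}K\cdot\operatorname{vol}K^\circ$ is at most the squared volume of the Euclidean unit ball, hence at most $(17.1/\kappa)^\kappa$.

**Lemma B.1.** *Under the density assumption of Section 2, every nonconstant affine $a$ satisfies $\mathbb P(|a(X)|\le s(1+|X|))\le Cs/|\nabla a|$.*

*Proof.* Within the shell $2^j\le1+|x|<2^{j+1}$, the event has volume at most $Cs2^{jd}/|\nabla a|$, and the density is at most $C2^{-j(d+1)}$. Sum over $j\ge0$. ∎

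Affine images of log-concave measures are log-concave. We also use the following facts, in which the constants are absolute.

- **(L1)** $\mu((1-\lambda)A+\lambda B)\ge\mu(A)^{1-\lambda}\mu(B)^\lambda$ for convex $A,B$ and $0<\lambda<1$.
- **(L2)** $\mu(|a|\le s)\le Cs/\|a\|$ for every nonzero affine $a$ [20].
- **(L3)** A log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c|y|}$ [21].

**Lemma B.2.** *Suppose $\mu$ is log-concave and the classes are $p$-interleaved. Let $f=f_{ij}$ and let $a$ be affine.*

*(i) If $\|a\|=1$, then $\operatorname{dist}(a,\mathbb Rf)\cdot\mu(|f|\le t,\ |a|\le s)\lesssim t(s+t)$.*

*(ii) $\mu(|f|\le|a|)\lesssim\|a\|$.*

*(iii) For any four classes and coefficients $c_v$ summing to zero, $\|\sum_vc_v\theta^*_v\|\gtrsim\max_v|c_v|\cdot\max_{v,v'}\|\theta^*_{vv'}\|$.*

*(iv) If $0<t\le1$ and $l'\notin\{i,j,l\}$, then $\mu(R_{ij}\cap\{f\le t\}\cap\{\theta^*_l>\theta^*_{l'}\})\gtrsim t$.*

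*Proof.* The function $f$ takes each sign with probability at least $p$. Thus $\operatorname{Var}f\ge p(\mathbb Ef)^2$, and so $\operatorname{Var}f\ge p/2$. Write $a=\alpha f+b_0+b_1g$, where $g$ is affine, centered, of unit variance, and uncorrelated with $f$. Then

$$|\alpha|+|b_0|+|b_1|\lesssim\|a\|,\qquad|b_0|+|b_1|\ge\operatorname{dist}(a,\mathbb Rf).$$

By (L3), the density of $(f,g)$ at $(y_1,y_2)$ is $\lesssim e^{-c|y_2|}$.

(i) The probability is

$$\lesssim t\int\mathbf 1\{|b_0+b_1y|\le s+|\alpha|t\}\,e^{-c|y|}\,dy.$$

Now apply (L2) to the Laplace distribution.

(ii) If $|\alpha|>1/2$, then $\|a\|\gtrsim1$ and the claim is trivial. Otherwise the event implies $|f|\le2|b_0+b_1g|$. Integrating the density bound gives probability $\lesssim|b_0|+|b_1|$.

(iii) Number the classes so that $c_1\ge\dots\ge c_4$. The event $\theta^*_1>\dots>\theta^*_4$ has probability at least $p$. On it, for each pair $e$ among the four,

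$$\sum_vc_v\theta^*_v=\frac14\sum_{v<v'}(c_v-c_{v'})\theta^*_{vv'}\ge\frac14\max_v|c_v|\cdot|\theta^*_e|.$$

By (L2), $|\theta^*_e|\gtrsim\|\theta^*_e\|$ on a part of this event with probability at least $p/2$.

(iv) Let $T$ be the convex set where $i,j$ have the two highest true scores, in either order, and $\theta^*_l>\theta^*_{l'}$. Both $T\cap\{f>0\}$ and $T\cap\{f<0\}$ have mass at least $p$.

By (L1), $G(s)=\mu(T\cap\{f\le s\})$ is log-concave. With $R=\sqrt{2/p}$, Chebyshev's inequality gives $G(R)\ge G(0)+p/2$. Since $G(0)\ge p$,

$$G(t)-G(0)\ge\frac tR\,G(0)\log\Big(1+\frac p{2G(0)}\Big)\ge\frac{tp}R\log\frac32.\qquad∎$$
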